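\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hn}{\mathscr{H}_0}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Exact tests for the equality of the copulas of two multivariate populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact tests are constructed for the equality of two copulas with unknown margins, from independent or paired samples. Their rejection probability equals the nominal level for every sample size, dimension, copula and choice of continuous margins. It is shown that exactness costs no local asymptotic power: any sequence of tests can be replaced by a single sequence of exact tests that guarantees at least the same local power at every copula where the original is asymptotically valid. No smoothness is assumed. For the Cram\'er--von Mises test with independent samples, it suffices to permute the empirical Bernstein copulas of disjoint blocks. Finally, all exact rank tests are determined, for both sampling designs.
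\end{abstract}

\noindent\textbf{Keywords:} Empirical Bernstein copula, similar test, permutation test, local asymptotic power, rank pattern

\section{Introduction}

The copula of a random vector describes its dependence structure separately from its margins. Whether two populations share the same copula is a recurring question in finance, insurance and hydrology. \citet{RS} proposed a Cram\'er--von Mises test calibrated by a multiplier bootstrap. Later proposals include the randomization test of \citet{Seo}, the smooth test of \citet{BP} and the tests of \citet{BG}, which compare frequencies of rank patterns. Our starting point is the work of \citet{LB}, who use empirical Bernstein copulas \citep{SS} and obtain p-values from multipliers or subsamples.

To our knowledge, the level of all these tests is known only in the limit. Those based on the empirical copula process also rely on smoothness conditions such as the ones in \citet{Segers}, and the Bernstein tests restrict the polynomial order. With known margins, a permutation test would be exact and would lose no power asymptotically \citep{Hoeffding}. With unknown and different margins, the pooled observations are not exchangeable. \citet{Seo} showed that the classical permutation test then fails even asymptotically, and turned to approximate invariance. The problem is a nonparametric relative of the Behrens--Fisher problem, whose exact tests are notoriously hard to describe \citep{Linnik}.

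This paper determines whether exact tests exist, what they cost, and what form they must take.
\begin{itemize}
\item For independent samples, permuting the empirical Bernstein copulas of disjoint blocks gives an exact test. Asymptotically, it makes the same decision as the full-sample Cram\'er--von Mises test supplied with its true critical value (Theorem~\ref{thm:perm}).
\item Our main result is that exactness has no first-order cost, for any test and at any copula, with independent or paired samples (Theorem~\ref{thm:main}).
\item The exact rank tests are precisely those built from sums of contrasts between blocks of equal size (Theorem~\ref{thm:all}).
\end{itemize}

Several ingredients have precedents. Grouping observations to obtain an exact test goes back at least to \citet{Lehmann}. \citet{CRS} randomize over groups under approximate symmetry, and \citet{Dan} permutes blocks of vertices in random graphs, with low reported power. The exactness of our block test is just as elementary; the contribution lies in the absence of a loss and in the converse. For the mean of a bounded variable, \citet{RW} combine conservative finite-sample validity with efficiency. We borrow the heat-equation betting strategy of \citet{SV}; see \citet{KM} for tests viewed as martingales. Freeness of algebras of permutation patterns is due to \citet{Vargas} and, for pattern densities of bivariate copulas, to \citet{GKMP}. The description of similar tests by ideals is an idea of \citet{Linnik}.

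Section~\ref{sec:proc} constructs the tests and Section~\ref{sec:power} studies their power. Section~\ref{sec:all} describes all exact tests, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Testing procedure}\label{sec:proc}

Let $X_1,\ldots,X_{n_1}$ be i.i.d.\ vectors in $\RR^d$, $d\ge2$, with continuous margins and copula $C$. Let $Y_1,\ldots,Y_{n_2}$ be i.i.d.\ with continuous margins and copula $D$. Write $U_i\sim C$ and $V_i\sim D$ for their probability integral transforms. The hypotheses are
\[
\Hn: C=D\qquad\text{versus}\qquad \mathscr H_1: C\ne D .
\]
In the \emph{independent design}, the two samples are independent and $n=n_1+n_2$. Limits are taken along a sequence of sizes, indexed by $n$, with $n_1/n\to\lambda\in(0,1)$. In the \emph{paired design}, $n_1=n_2=n$ and the vectors $Z_i=(X_i,Y_i)$ are i.i.d.\ with an arbitrary copula $\mathcal C$ on $[0,1]^{2d}$. Observations are regarded as rows of an array.

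Fix $\alpha\in(0,1)$. A test $\phi$ is a measurable function of the data with values in $[0,1]$, giving the probability of rejection. It is \emph{exact} (or similar) if $\EE\phi=\alpha$ for every distribution in $\Hn$. It is a \emph{rank test} if it depends only on the ranks within each of the $2d$ columns. The following lemma, proved by the Ramsey argument of \citet{MSM}, allows us to consider rank tests only.

\begin{lemma}\label{lem:rank}
For every test $\phi$ there is a rank test $\phi'$ such that, whatever the copulas,
\[
\inf_{\rm margins}\EE\phi\le\EE\phi'\le\sup_{\rm margins}\EE\phi .
\]
\end{lemma}

\subsection{Independent samples}

Let $C_k$ be the empirical copula of $k$ observations, that is, the empirical distribution function of their ranks divided by $k$. The empirical Bernstein copula of order $m$ is $C_{k,m}=\mathsf B_mC_k$, where
\[
\mathsf B_mf(\bm u)=\EE f(\bm N/m),\qquad N_j\sim\textsf{Binomial}(m,u_j)\text{ independent}.
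\]
Let $\|\cdot\|$ be the norm of $L^2=L^2([0,1]^d,\dif\bm u)$. The statistics of \citet{RS} and \citet{LB} are
\[
R_{\bm n}=\frac{n_1n_2}{n}\|C_{n_1}-D_{n_2}\|^2,\qquad
R_{\bm n}^{\bm m}=\frac{n_1n_2}{n}\|C_{n_1,m_1}-D_{n_2,m_2}\|^2 .
\]

Choose $k\le\min(n_1,n_2)$. From sample $j$, take $B_j=\lfloor n_j/k\rfloor$ disjoint blocks of $k$ rows, and put $B=B_1+B_2$. Number the blocks so that $A_0=\{1,\ldots,B_1\}$ corresponds to the first sample. Let $\widehat C_b$ be the empirical Bernstein copula of order $m$ of block $b$, with \emph{ranks computed within that block}. For $A\subset\{1,\ldots,B\}$ with $|A|=B_1$, define
\[
\FF_A=\sqrt{\frac{kB_1B_2}{B}}\Big\{\frac1{B_1}\sum_{b\in A}\widehat C_b-\frac1{B_2}\sum_{b\notin A}\widehat C_b\Big\},\qquad R(A)=\|\FF_A\|^2 .
\]
Let $\hat c$ be the $(1-\alpha)$-quantile of the values $R(A)$. The block permutation test is
\[
\phi_n^{k,m}=\II\{R(A_0)>\hat c\}+\hat a\,\II\{R(A_0)=\hat c\},
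\]
where $\hat a\in[0,1]$ is chosen so that this expression averages to $\alpha$ when $A_0$ is replaced by a uniformly chosen $A$.

A copula is Lipschitz, so it is differentiable almost everywhere, with partial derivatives $\dot C_j\in[0,1]$. Thus, for every copula, the formula
\[
\Psi_C(\bm v)(\bm u)=\II(\bm v\le\bm u)-C(\bm u)-\sum_{j=1}^d\dot C_j(\bm u)\{\II(v_j\le u_j)-u_j\}
\]
defines a bounded map $\Psi_C$ from $[0,1]^d$ to $L^2$. Let $\CC$ be the centred Gaussian element of $L^2$ with the covariance of $\Psi_C(U_1)$. The next lemma is a mean-square version of the usual linearization; compare \citet{BSV}.

\begin{lemma}\label{lem:lin}
For every copula $C$, as $k\to\infty$,
\[
\EE\Big\|\sqrt k(C_k-C)-\frac1{\sqrt k}\sum_{i=1}^k\Psi_C(U_i)\Big\|^2\to0 .
\]
Here $C_k-C$ may be replaced by $C_{k,m}-\mathsf B_mC$ if $m/\sqrt k\to\infty$, and by $C_{k,m}-C$ if $\liminf m/k>0$.
\end{lemma}

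\begin{theorem}\label{thm:perm}
Consider the independent design.
\begin{enumerate}[label=(\roman*)]
\item The test $\phi_n^{k,m}$ is exact for all $n_1,n_2,k,m$ and $d$.
\end{enumerate}
Suppose further that $k\to\infty$, $k/n\to0$ and $m/\sqrt k\to\infty$.
\begin{enumerate}[label=(\roman*),start=2]
\item Under every fixed alternative, $\EE\phi_n^{k,m}\to1$.
\item Let $C=D$ be any copula. Then $R(A_0)=R_{\bm n}+o_p(1)\rightsquigarrow\|\CC\|^2$. If $\CC$ is not identically zero and $c_\alpha(C)$ is the $(1-\alpha)$-quantile of $\|\CC\|^2$, then
\[
\EE\big|\phi_n^{k,m}-\II\{R_{\bm n}>c_\alpha(C)\}\big|\to0,
\]
and this convergence persists under all contiguous alternatives. The same holds with $R_{\bm n}^{\bm m}$ in place of $R_{\bm n}$ if $\liminf m_j/n_j>0$ for $j=1,2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Both $k$ and $m$ may grow arbitrarily slowly with $n$. The bias of $\widehat C_b$ can then be much larger than $n^{-1/2}$, but under $\Hn$ it is the same in all blocks and cancels. Part (i) holds for any statistic computed from the blocks, including the Kolmogorov--Smirnov statistic.
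\end{remark}

\subsection{Paired samples}

With paired samples, the $X$-ranks and the $Y$-ranks of a block have the same law under $\Hn$, but they need not be exchangeable. Permutation is therefore replaced by betting on their difference.

Divide the rows into disjoint blocks $0,1,\ldots,B$. For $b\ge1$, let $\zeta_b\in\RR^r$ be a function of the ranks within block $b$ that has mean zero throughout $\Hn$. For example, $\zeta_b$ may list the coefficients of the difference between the two empirical Bernstein copulas of that block. Let $a_b\in\RR^r$ be a function of the ranks within the earlier blocks, and suppose that $|a_b^\top\zeta_b|\le\eta$ for a constant $\eta$. Define
\begin{equation}\label{eq:bet}
M_b=\alpha+\sum_{i=1}^ba_i^\top\zeta_i,\qquad
\tau=B\wedge\min\{b\ge0:M_b\notin[\eta,1-\eta]\}.
\end{equation}
Then $0\le M_\tau\le1$, and $(M_b)$ is a martingale under $\Hn$. By optional stopping, $M_\tau$ is an exact rank test. This construction applies to independent samples as well, with each block containing rows of both samples.

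\section{Power of exact tests}\label{sec:power}

A sequence of laws $P_n$ on the unit cube, with continuous margins, has \emph{score} $g$ at a copula measure $P$ if
\[
\int\Big\{\sqrt n\big(\dif P_n^{1/2}-\dif P^{1/2}\big)-\tfrac12g\,\dif P^{1/2}\Big\}^2\to0 .
\]
Every $g$ in the space $L_0^2(P)$ of centred square-integrable functions is a score: take densities proportional to $\{1+g/(2\sqrt n)\}^2$.

Let $\theta$ denote a point of $\Hn$. It is the common copula $C$ in the independent design, and a copula $\mathcal C$ whose $X$- and $Y$-parts both equal $C$ in the paired design. A \emph{local alternative at $\theta$} is a sequence in which the two populations have scores $g=(g_1,g_2)$ at $C$, or the pairs have a score $g$ at $\mathcal C$, respectively. Denote the copulas of the two populations by $C^{(n)}$ and $D^{(n)}$.

\begin{lemma}\label{lem:drift}
Along a local alternative, $\sqrt n\,(C^{(n)}-D^{(n)})\to\delta$ in $L^2$, where
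\[
\delta=\EE_\theta\{g_1(U_1)\Psi_C(U_1)-g_2(V_1)\Psi_C(V_1)\}
\quad\text{or}\quad
\delta=\EE_\theta\big[g(U_1,V_1)\{\Psi_C(U_1)-\Psi_C(V_1)\}\big],
\]
according to the design.
\end{lemma}

We call $\delta$ the \emph{drift}. The power that a sequence of rank tests $(\phi_n)$ guarantees against it is
\[
\beta_\theta(\delta)=\inf\Big\{\liminf_{n\to\infty}\EE\phi_n:\ \text{local alternatives at $\theta$ with drift $\delta$}\Big\}.
\]
The local power of the usual tests is a function of the drift alone, and $\beta_\theta$ is then that function.

\begin{theorem}\label{thm:main}
Consider either design, and let $(\phi_n)$ be any sequence of rank tests. There is a sequence of rank tests $(\phi_n^*)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The test $\phi_n^*$ is exact for every $n$.
\item Under every fixed alternative, $\EE\phi_n^*\to1$.
\item At every $\theta\in\Hn$ such that $\limsup_n\EE_\theta\phi_n\le\alpha$, and along every local alternative at $\theta$ with drift $\delta$,
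\[
\liminf_{n\to\infty}\EE\phi_n^*\ge\beta_\theta(\delta).
\]
\end{enumerate}
\end{theorem}

The sequence $(\phi_n^*)$ does not depend on $\theta$, and singular copulas are allowed. It is exact even at copulas where the original tests fail. By Lemma~\ref{lem:rank}, the theorem also covers tests that are not based on ranks, when size and power are evaluated at the least favourable margins.

\begin{remark}
The infimum in $\beta_\theta$ cannot be removed. A test of independence applied to the first sample has size $\alpha$ at the independence copula. It rejects more often along some local sequences with $C^{(n)}=D^{(n)}$, which no exact test can do.
\end{remark}

Theorem~\ref{thm:main} is local and asymptotic. For independent samples, it has a simple finite-sample complement: against any set of alternatives, exactness multiplies the required sample size by at most a constant. This also quantifies the effect of the dimension, a concern raised by \citet{LB}.

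\begin{proposition}\label{prop:finite}
Consider the independent design, and let $0<\alpha'<1-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item Let $\phi$ be a rank test for sample sizes $(k,k)$ with $\EE\phi\le1/3$ throughout $\Hn$. Suppose that $\min(n_1,n_2)\ge2k\lceil72\log\{1/\min(\alpha,\alpha')\}\rceil$. Then some exact test has power at least $1-\alpha'$ at every $(C,D)$ where $\EE\phi\ge2/3$.
\item Let $0<\varepsilon\le1/2$. There is $K=K(\alpha,\alpha')$ such that, if $\min(n_1,n_2)\ge Kd^2/\varepsilon^2$, some exact test has power at least $1-\alpha'$ whenever $\|C-D\|_\infty\ge\varepsilon$. Conversely, any test of level at most $\alpha$ with this property requires $\min(n_1,n_2)\ge(1-\alpha-\alpha')^2(d-1)^2/(2\varepsilon^2)$.
\end{enumerate}
\end{proposition}

\section{The class of all exact tests}\label{sec:all}

The \emph{pattern} $\pi(x)$ of an array without ties is its matrix of columnwise ranks, with the order of the rows ignored. Averaging a rank test over row orders does not change its power. The result is a \emph{symmetric} rank test: a function of $(\pi(X),\pi(Y))$ in the independent design, and of $\pi(Z)$ in the paired design. Write $X_I$ for the rows of $X$ indexed by $I$.

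\begin{theorem}\label{thm:all}
Let $\phi$ be a symmetric rank test.
\begin{enumerate}[label=(\roman*)]
\item In the independent design, $\phi$ is exact if and only if
\[
\phi=\alpha+\sum_{k=2}^{\min(n_1,n_2)}\ \sum_{|I|=|J|=k}w_k\big(\pi(X_I),\pi(Y_J);\pi(X_{I^c}),\pi(Y_{J^c})\big)
\]
for real functions $w_k$ that change sign when their first two arguments are exchanged.
\item In the paired design, $\phi$ is exact if and only if
\[
\phi=\alpha+\sum_{k=2}^{n}\ \sum_{|I|=k}\Big\{w_k\big(\pi(X_I);\pi(Z_{I^c})\big)-w_k\big(\pi(Y_I);\pi(Z_{I^c})\big)\Big\}
\]
for real functions $w_k$.
\end{enumerate}
\end{theorem}

Thus the two devices of Section~\ref{sec:proc}, exchanging blocks and betting on block differences, generate all exact rank tests.

\begin{remark}
Smoothness assumptions do not enlarge this class. The mean of a rank test is continuous under uniform convergence of copulas, because ties have probability zero. Hence exactness for Bernstein copulas implies exactness for all copulas.

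Moreover, consistency against all alternatives requires blocks of unbounded size. If $w_k=0$ for $k>k_0$, the power equals $\alpha$ whenever $C$ and $D$ give the same law to patterns with $k_0$ rows. Such pairs with $C\ne D$ exist, since a continuous map from an infinite-dimensional convex set to a Euclidean space cannot be injective.
\end{remark}

\section{Concluding remarks}\label{sec:concl}

The equality of two copulas can be tested exactly, without smoothness conditions and without loss of local asymptotic power. Since Theorem~\ref{thm:main} allows a singular joint copula, one may take $Y_i=(X_{i2},X_{i1})$ or $Y_i=-X_i$. The theorem then applies to tests of exchangeability and radial symmetry, for which \citet{BS} give asymptotically valid randomization tests.

The results have limits. Exactness requires independent rows and continuous margins, and the tests involve randomization. The asymptotic statements about power are pointwise in the copula. The test of Theorem~\ref{thm:perm} is easy to compute, but Theorem~\ref{thm:main} is an existence result whose tuning parameters grow slowly. No simulations are reported here. The choice of $k$ in small samples and the second-order cost of exactness remain open.

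\appendix
\section{Proofs of the main results}

\subsection{Proof of Lemma~\ref{lem:rank}}

Fix an integer $M\ge n_1+n_2$. For an integer array $x$ of the same shape as the data, let $\phi^\circ(x)=\EE\phi(x+\xi)$, where $\xi$ has independent uniform $(0,1)$ entries. A set $T$ of $d(n_1+n_2)$ positive integers and a rank array $\rho$ determine an array $x(T,\rho)$: the columns receive consecutive portions of $T$, arranged according to $\rho$. Colour $T$ by the function
\[
\rho\mapsto\lfloor M\phi^\circ(x(T,\rho))\rfloor/M .
\]
There are finitely many colours. By Ramsey's theorem, there is a set of $2dM$ integers in which all such $T$ have the same colour $\phi_M'$, and this colour is a rank test. Cut that set into consecutive portions $a_{j1}<\cdots<a_{jM}$, $j=1,\ldots,2d$.

Give column $j$ the random quantile function
\[
Q_j(u)=a_{j,\lceil Mu\rceil}+(1-1/M)\,\xi_{j,\lceil Mu\rceil}+u/M,\qquad 0<u<1,
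\]
with independent uniform $\xi_{j,l}$. It is strictly increasing, so it defines a continuous margin and preserves the copula. With probability $1-O(1/M)$, no two entries in a column of $(U,V)$ have the same value of $\lceil Mu\rceil$. Given such a $(U,V)$, the law of the transformed data is within $O(1/M)$ in total variation of that of $x(T,\rho)+\xi$. Here $\rho$ is the rank array and $T$ has colour $\phi'_M$.

The average of $\EE\phi$ over these random margins is therefore $\EE\phi_M'+O(1/M)$, for all copulas. Take for $\phi'$ a subsequential limit of $\phi_M'$. \qed

\subsection{Proofs of Lemmas~\ref{lem:lin} and~\ref{lem:drift}}

Let $H_n$ be distribution functions on $(0,1]^d$ such that $h_n=\sqrt n(H_n-C)$ converges uniformly to a continuous function $h$. Denote margins by a subscript $j$, and put $Q_n(\bm u)=(H_{nj}^{-1}(u_j))_{j\le d}$. For $0<u_j<1$ and $q=H_{nj}^{-1}(u_j)$,
\[
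h_{nj}(q-)\le\sqrt n\,(u_j-q)\le h_{nj}(q).
\]
Hence $\sqrt n(q-u_j)$ is bounded by $\|h_n\|_\infty$ and tends to $-h_j(u_j)$. Consequently,
\begin{equation}\label{eq:had}
\sqrt n(H_n\circ Q_n-C)=h_n\circ Q_n+\sqrt n(C\circ Q_n-C)\to h-\sum_j\dot C_j\,h_j
\end{equation}
at each interior point where $C$ is differentiable, which is almost everywhere by Rademacher's theorem. The left side is bounded by $(d+1)\|h_n\|_\infty$, so the convergence holds in $L^2$.

If $P_n$ has score $g$ at $P$, then $\sqrt n(P_n-P)\to g\,\dif P$ in total variation. Applying \eqref{eq:had} to the two populations proves Lemma~\ref{lem:drift}.

Next let $H_k$ be the empirical distribution function of $U_1,\ldots,U_k$, so that $\|C_k-H_k\circ Q_k\|_\infty\le d/k$. The process $h_k$ converges weakly to a process with continuous paths. By \eqref{eq:had} and the extended continuous mapping theorem \citep[Theorem~1.11.1]{VW}, the norm in Lemma~\ref{lem:lin} tends to zero in probability. It is at most $2(d+1)\|h_k\|_\infty+d$, which has bounded fourth moments. This proves the first assertion.

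Let $\mathsf K_mf(\bm u)=\EE f\{(\bm N+\xi)/(m+1)\}$ be the Kantorovich operator, with $\xi$ uniform on the cube and independent of $\bm N$. It is a Markov operator preserving Lebesgue measure, hence a contraction of $L^2$. It converges strongly to the identity, because it does so on continuous functions. The arguments of $f$ in $\mathsf K_m$ and $\mathsf B_m$ differ by at most $1/m$ in each coordinate. Since $|C_k(\bm u)-C_k(\bm v)|\le\sum_j|u_j-v_j|+d/k$,
\[
\|(\mathsf B_m-\mathsf K_m)(C_k-C)\|_\infty\le2d/m+d/k=o(k^{-1/2}).
\]
Also, $\EE\|(\mathsf K_m-\mathrm{id})k^{-1/2}\sum_i\Psi_C(U_i)\|^2=\EE\|(\mathsf K_m-\mathrm{id})\Psi_C(U_1)\|^2\to0$. The second assertion follows.

Finally, $\sqrt m\,|\mathsf B_mC-C|\le d/2$ by the Lipschitz property. Since $\EE\bm N/m=\bm u$, this quantity tends to zero wherever $C$ is differentiable. Dominated convergence gives the third assertion. \qed

\subsection{Proof of Theorem~\ref{thm:perm}}

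(i) The law of the ranks within a block depends only on the copula. Under $\Hn$, the $\widehat C_b$ are therefore i.i.d. The mean of the test is unchanged if $A_0$ is replaced by any $A$, and its average over $A$ is $\alpha$.

(ii) Write $\FF_A=\sqrt k\sum_bw_b(A)\widehat C_b$. The weights satisfy $\sum_bw_b(A)=0$ and $\sum_bw_b(A)^2=1$. Let $\overline C$ be the mean of the $\widehat C_b$. The average of $R(A)$ over $A$ is
\[
\frac{k}{B-1}\sum_b\|\widehat C_b-\overline C\|^2\le k,
\]
so $\hat c\le k/\alpha$. On the other hand, $R(A_0)=(kB_1B_2/B)\{\|C-D\|^2+o_p(1)\}$, and $B_1B_2/B\to\infty$.

(iii) By Lemma~\ref{lem:lin},
\[
\sqrt k(\widehat C_b-\EE\widehat C_b)=L_b+\varepsilon_b,
\]
where $L_b$ is $k^{-1/2}$ times the sum of $\Psi_C$ over the transformed rows of block $b$. The $\varepsilon_b$ are i.i.d.\ and centred, with $\EE\|\varepsilon_1\|^2\to0$. The common mean $\EE\widehat C_b$ cancels in $\FF_A$, so for every $A$,
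\begin{equation}\label{eq:blocks}
\EE\Big\|\FF_A-\sum_bw_b(A)L_b\Big\|^2=\EE\|\varepsilon_1\|^2\to0 .
\end{equation}
Fewer than $2k=o(n)$ rows are unused. Hence $\FF_{A_0}$ equals, up to $o_p(1)$,
\[
\sqrt{\frac{n_1n_2}n}\Big\{\frac1{n_1}\sum_i\Psi_C(U_i)-\frac1{n_2}\sum_i\Psi_C(V_i)\Big\}\rightsquigarrow\CC .
\]
By Lemma~\ref{lem:lin}, the processes defining $R_{\bm n}$ and $R_{\bm n}^{\bm m}$ have the same expansion.

Let $A$ and $A'$ be uniform and independent of each other and of the data. The sum $\sum_bw_b(A)w_b(A')$ has mean zero and variance $1/(B-1)$, and $\max_b|w_b(A)|\to0$. Condition on $(A,A')$ and apply Lindeberg's theorem to finite-dimensional projections of the linear sums in \eqref{eq:blocks}. Their complementary projections have the same mean square as the corresponding projection of $\Psi_C(U_1)$, which can be made arbitrarily small. Thus $(\FF_A,\FF_{A'})$ converges weakly to two independent copies of $\CC$.

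The distribution function of $\|\CC\|^2$ is continuous, and strictly increasing on $(0,\infty)$, when $\CC\not\equiv0$. The joint convergence shows that the permutation distribution function converges to it in mean square at every point; this is the argument of \citet{Hoeffding}. Hence $\hat c\to c_\alpha(C)$ in probability, and the two tests agree with probability tending to one. Contiguity preserves this property. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The idea is to take the given test at a much smaller index $\ell$ and regress it on finitely many unbiased contrasts. The regression function can be estimated uniformly over $\Hn$ and then reproduced by the martingale \eqref{eq:bet}. All suprema over $\theta$ are taken over $\Hn$.

\medskip\noindent\textit{Step 1: unbiased contrasts.}
Let $e_1,e_2,\ldots$ be an orthonormal basis of $L^2$ consisting of polynomials. Then $\langle C,e_i\rangle=\EE\int\II(U_1\le\bm u)e_i(\bm u)\,\dif\bm u$ is the mean of a polynomial in $U_1$. The moment $\EE\prod_jU_{1j}^{p_j}$ is the probability that, for each $j$, the first row exceeds $p_j$ further rows in coordinate $j$, where different rows are used for different $j$. Hence there is a U-statistic $\hat\mu_i$, with a fixed kernel depending only on ranks, that is unbiased for $\langle C,e_i\rangle$ for every $C$. For a sample of size $k$, Hoeffding's decomposition gives
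\begin{equation}\label{eq:U}
\hat\mu_i=\langle C,e_i\rangle+\frac1k\sum_{l=1}^k\langle\Psi_C(U_l),e_i\rangle+\varepsilon_{k,i},\qquad
\EE\varepsilon_{k,i}=0,\quad\sup_C\EE\varepsilon_{k,i}^2=O(k^{-2}).
\end{equation}
The bound is uniform because the kernel is bounded. To identify the linear term, differentiate the mean of the kernel along $(1+g_1/\sqrt n)\,\dif C$, for bounded centred $g_1$, and compare with Lemma~\ref{lem:drift}.

Let $\HH_\theta$ be the Hilbert space of scores. In the independent design, put
\begin{gather*}
\|g\|_\theta^2=\lambda\EE g_1(U_1)^2+(1-\lambda)\EE g_2(V_1)^2,\qquad
S_n(g)=\frac1{\sqrt n}\Big\{\sum_lg_1(U_l)+\sum_lg_2(V_l)\Big\},\\
\psi_i=\Big(\frac{\langle\Psi_C,e_i\rangle}{\lambda},\,-\frac{\langle\Psi_C,e_i\rangle}{1-\lambda}\Big).
\end{gather*}
In the paired design, take $\HH_\theta=L_0^2(\mathcal C)$, $S_n(g)=n^{-1/2}\sum_lg(U_l,V_l)$ and $\psi_i(\bm u,\bm v)=\langle\Psi_C(\bm u)-\Psi_C(\bm v),e_i\rangle$. In both cases $\psi_i$ is bounded uniformly in $\theta$. Set $\Delta_{n,i}=\sqrt n\{\hat\mu_i(X)-\hat\mu_i(Y)\}$. If the score $g$ has drift $\delta$, Lemma~\ref{lem:drift} and \eqref{eq:U} give
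\begin{equation}\label{eq:coord}
\langle\psi_i,g\rangle_\theta=\langle\delta,e_i\rangle,\qquad
\sup_\theta\EE_\theta\{\Delta_{n,i}-S_n(\psi_i)\}^2\to0 .
\end{equation}

Let $W$ be the isonormal Gaussian process on $\HH_\theta$, and put
\[
\E_n(g)=\exp\{S_n(g)-\|g\|_\theta^2/2\},\qquad \E(g)=\exp\{W(g)-\|g\|_\theta^2/2\}.
\]
Pinsker's inequality gives $\EE|\E(g)-\E(g')|\le\|g-g'\|_\theta$. Along a local alternative with score $g$, the likelihood ratio is $\E_n(g)+o_p(1)$ \citep[Lemma~3.10.11]{VW}. The alternative is thus contiguous to $\theta$, and its likelihood ratios are uniformly integrable. Write $\EE_{n,g}$ for expectation under it. For bounded $g'$, the variables $\E_n(g')$ have bounded second moments, and so
\begin{equation}\label{eq:lan}
\limsup_{n\to\infty}\ \sup_{\text{tests }\phi}\big|\EE_{n,g}\phi-\EE_\theta\{\phi\,\E_n(g')\}\big|\le\|g-g'\|_\theta .
\end{equation}

\medskip\noindent\textit{Step 2: a smooth version of the given test.}
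Fix $r\ge2$. Let $\Delta_n=(\Delta_{n,i})_{i\le r}$ and $W(\psi)=(W(\psi_i))_{i\le r}$, and let $\Sigma_\theta$ be the covariance matrix of $W(\psi)$. Let $\xi$ be an independent standard normal vector in $\RR^r$, and put $\Delta_n'=\Delta_n+\xi/r$. For measurable $f:\RR^r\to[0,1]$, define
\[
\gamma_\theta(f,g)=\EE\big[f\{W(\psi)+\xi/r\}\,\E(g)\big].
\]
This is $1$-Lipschitz in $g$. By the Cameron--Martin formula, it depends on $g$ only through $\langle\psi_i,g\rangle_\theta$, $i\le r$.

There is an index $\ell=\ell(r)\ge r$ such that
\begin{equation}\label{eq:unif}
\big|\EE_\theta\{f(\Delta_n')\E_n(g)\}-\gamma_\theta(f,g)\big|\le1/r
\end{equation}
for all $n\ge\ell$, all $\theta$, all such $f$, and all $g\in\HH_\theta$ bounded by $r$. Indeed, consider any sequence $(\theta_n,f_n,g_n)$. The functions $z\mapsto\EE f_n(z+\xi/r)$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the Gram matrices of $(\psi_1,\ldots,\psi_r,g_n)$ converge. By \eqref{eq:coord}, Lindeberg's theorem and the bounded second moments of $\E_n(g_n)$, the left side of \eqref{eq:unif} tends to zero along that subsequence.

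For a probability vector $q$ on the finite set of rank arrays $\rho$ of index $\ell$, let
\[
f_q(z)=\frac{\sum_\rho q(\rho)\,\phi_\ell(\rho)\exp\{-r^2|z-\Delta_\ell(\rho)|^2/2\}}{\sum_\rho q(\rho)\exp\{-r^2|z-\Delta_\ell(\rho)|^2/2\}},\qquad
h(z,q)=\EE f_q(z+\xi/r).
\]
The function $h$ is continuous and takes values in $[0,1]$. Its derivatives in $z$ of any given order are bounded uniformly in $q$. If $q_\theta$ is the law of the rank array under $\theta$, then Bayes' formula gives
\begin{equation}\label{eq:cond}
f_{q_\theta}(\Delta_\ell')=\EE_\theta(\phi_\ell\mid\Delta_\ell').
\end{equation}

\medskip\noindent\textit{Step 3: an exact test.}
Keep $r$ fixed, and put
\[
s_\theta=\frac{\alpha(1-1/r)}{\max\{\alpha,\gamma_\theta(f_{q_\theta},0)\}} .
\]
We construct exact rank tests $\phi_{n,r}$ such that
\begin{equation}\label{eq:hedge}
\sup_\theta\EE_\theta\{s_\theta h(\Delta_n,q_\theta)-\phi_{n,r}\}_+\to0\qquad(n\to\infty).
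\end{equation}
Constants in this step may depend on $r$, but not on $\theta$ or $n$.

Let $n_0=\lfloor\sqrt n\rfloor$. Reserve $n_0$ rows of each sample for Step 5, and use another $n_0$ as block $0$. The entries of $q_\theta$ are means of fixed bounded rank kernels. So are those of $\Sigma_\theta$, because the covariance of two first Hoeffding projections is the covariance of two copies of the kernels that share exactly one row. Averaging over disjoint groups of rows in block $0$ therefore gives rank-based estimators $(\hat q,\widehat\Sigma)$ that are consistent uniformly in $\theta$. By projection, we may assume that $\widehat\Sigma$ lies in a fixed compact convex set of nonnegative definite matrices containing all $\Sigma_\theta$.

Form $B=\lfloor n^{2/3}\rfloor$ further blocks, each with $k_j=\lfloor(n_j-2n_0)/B\rfloor$ rows of sample $j$. Pairs are always kept together. With $\hat\mu=(\hat\mu_i)_{i\le r}$, put
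\[
\zeta_b=\frac{\sqrt n}{B}\{\hat\mu(X\text{-block }b)-\hat\mu(Y\text{-block }b)\},\qquad T_b=\zeta_1+\cdots+\zeta_b .
\]
Under $\Hn$, the $\zeta_b$ are i.i.d.\ and exactly centred. They are bounded by a constant times $n^{-1/6}$. Only $o(n)$ rows lie outside these blocks, and the remainders in \eqref{eq:U} contribute $O(n^{-1/3})$ to the variance of $T_B$. Hence
\begin{equation}\label{eq:T}
\sup_\theta\EE_\theta|T_B-\Delta_n|^2\to0,\qquad\sup_\theta|B\Cov_\theta\zeta_1-\Sigma_\theta|\to0 .
\end{equation}

Let $v(t,z)=\EE_\xi\, h(z+\sqrt{1-t}\,\widehat\Sigma^{1/2}\xi,\hat q)$ for $0\le t\le1$. This function takes values in $[0,1]$, has bounded derivatives of each order, and satisfies $\partial_tv=-\tfrac12\tr(\widehat\Sigma\nabla^2v)$. In \eqref{eq:bet}, take
\[
a_b=s\,\nabla v\Big(\frac{b-1}B,T_{b-1}\Big),\qquad s=\frac{\alpha(1-1/r)}{\max\{\alpha,v(0,0)\}},
\]
and let $\eta=O(n^{-1/6})$ be a deterministic bound on the increments. Then $\phi_{n,r}=M_\tau$ is exact.

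With derivatives evaluated at $((b-1)/B,T_{b-1})$, Taylor's formula gives
\begin{align*}
v\Big(\frac bB,T_b\Big)-v\Big(\frac{b-1}B,T_{b-1}\Big)-\nabla v^\top\zeta_b
&=\tfrac12\tr\{\nabla^2v\,(\zeta_b\zeta_b^\top-\Cov_\theta\zeta_1)\}\\
&\quad+\tfrac12\tr\{\nabla^2v\,(\Cov_\theta\zeta_1-\widehat\Sigma/B)\}\\
&\quad+O(|\zeta_b|^3+|\zeta_b|/B+B^{-2}).
\end{align*}
Let $\varrho$ be the largest absolute partial sum of the left side. The first terms on the right are martingale differences with total variance $O(\sum_b\EE|\zeta_b|^4)=O(n^{-1/3})$. The absolute values of the second terms add up to $O(|B\Cov_\theta\zeta_1-\widehat\Sigma|)$. Those of the last terms have total mean $O(n^{-1/6})$. By Doob's inequality and \eqref{eq:T}, $\varrho\to0$ in probability, uniformly in $\theta$.

Since $s\le1$ and $s\,v(0,0)\le\alpha-\alpha/r$,
\[
M_b\ge\alpha/r+s\,v(b/B,T_b)-\varrho\qquad\text{for all }b.
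\]
On the event $\varrho+\eta\le\alpha/r$, the martingale never falls below $\eta$. Then either $M_\tau>1-\eta$, or $\tau=B$ and $M_\tau\ge s\,h(T_B,\hat q)$. In both cases,
\[
M_\tau\ge s\,h(T_B,\hat q)-\eta .
\]
Now $s$ is a continuous function of $(\hat q,\widehat\Sigma)$, and it equals $s_\theta$ at $(q_\theta,\Sigma_\theta)$. The function $h$ is uniformly continuous on compact sets, and $\Delta_n$ is tight uniformly in $\theta$. Together with \eqref{eq:T}, this proves \eqref{eq:hedge}.

Choose a strictly increasing sequence $n(r)\ge\ell(r)$ such that the supremum in \eqref{eq:hedge} is at most $1/r$ for $n\ge n(r)$. From now on,
\[
r=r_n=\max\{r':n(r')\le n\},\qquad \ell=\ell(r_n).
\]
Both tend to infinity, and neither depends on $\theta$.

\medskip\noindent\textit{Step 4: local power.}
Fix $\theta$ with $\limsup\EE_\theta\phi_n\le\alpha$, and write $f=f_{q_\theta}$. By \eqref{eq:unif} and \eqref{eq:cond}, $\gamma_\theta(f,0)\le\EE_\theta\phi_\ell+1/r$. Hence $s_\theta\to1$. Along a local alternative with score $g$ and drift $\delta$, Step 3 and contiguity give
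\begin{equation}\label{eq:low}
\EE_{n,g}\phi_{n,r}\ge\EE_{n,g}h(\Delta_n,q_\theta)-o(1)=\EE_{n,g}f(\Delta_n')-o(1).
\end{equation}

Let $g_0$ be the projection of $g$ on the closed span of all the $\psi_i$. By \eqref{eq:coord}, a local alternative with score $g_0$ also has drift $\delta$. Given $\epsilon>0$, choose a bounded $g'$ and a finite sum $g''=\sum_{i\le p}c_i\psi_i$ such that $\|g-g'\|_\theta\le\epsilon$ and $\|g_0-g''\|_\theta\le\epsilon$. Using \eqref{eq:lan}, \eqref{eq:unif}, the Lipschitz property of $\gamma_\theta$ and the equality $\gamma_\theta(f,g)=\gamma_\theta(f,g_0)$, we obtain
\begin{align*}
\EE_{n,g}f(\Delta_n')&\ge\gamma_\theta(f,g')-\epsilon-o(1)\\
&\ge\gamma_\theta(f,g'')-3\epsilon-o(1)\\
&=\EE_\theta\{f(\Delta_\ell')\E_\ell(g'')\}-3\epsilon-o(1).
\end{align*}
As $p$ is fixed, \eqref{eq:coord} gives $S_\ell(g'')=\sum_{i\le p}c_i\Delta_{\ell,i}'+o_p(1)$. By uniform integrability and truncation, the distance in mean from $\E_\ell(g'')$ to the set of bounded functions of $\Delta_\ell'$ tends to zero. It then follows from \eqref{eq:cond} and \eqref{eq:lan} that
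\[
\EE_\theta\{f(\Delta_\ell')\E_\ell(g'')\}=\EE_\theta\{\phi_\ell\,\E_\ell(g'')\}+o(1)\ge\EE_{\ell,g_0}\phi_\ell-\epsilon-o(1).
\]
By definition, $\liminf\EE_{\ell,g_0}\phi_\ell\ge\beta_\theta(\delta)$. Since $\epsilon$ is arbitrary, \eqref{eq:low} yields
\[
\liminf_{n\to\infty}\EE_{n,g}\phi_{n,r}\ge\beta_\theta(\delta).
\]

\medskip\noindent\textit{Step 5: consistency.}
Cut the reserved rows into $2B'$ blocks with $k'$ rows of each sample, where $B',k'\to\infty$. Let $G_b$ be the difference between the two empirical copulas of block $b$. Given the data, toss $B'$ independent coins with success probabilities $(1+\langle G_{2b-1},G_{2b}\rangle)/2$. Unconditionally, the coins are i.i.d.\ with success probability $(1+\|\EE G_1\|^2)/2$. This equals $1/2$ under $\Hn$, and tends to $(1+\|C-D\|^2)/2$ under a fixed alternative.

Let $\chi_n$ be the randomized one-sided binomial test of size $\alpha_n=\alpha/B'$, averaged over the tosses. Its critical value is $B'/2+O(\sqrt{B'\log B'})$, so it is consistent. It is independent of $\phi_{n,r}$. Set
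\[
\phi_n^*=\chi_n+(1-\chi_n)\,\frac{\alpha-\alpha_n}{\alpha(1-\alpha_n)}\,\phi_{n,r},
\]
and take $\phi_n^*=\alpha$ for the finitely many $n$ at which the construction is undefined. This is a rank test with mean $\alpha$ under $\Hn$. Moreover, for large $n$, $\phi_n^*\ge\chi_n$ and $\phi_n^*\ge\{1-o(1)\}\phi_{n,r}$. All three assertions follow. \qed

\subsection{Proof of Proposition~\ref{prop:finite}}

(i) Form $B=\lceil72\log\{1/\min(\alpha,\alpha')\}\rceil$ disjoint groups. Each consists of two blocks $X',X''$ of the first sample and one block $Y'$ of the second, all of size $k$. For each group, toss a coin with success probability $\{1+\phi(X',Y')-\phi(X',X'')\}/2$. The unconditional success probability is $1/2$ under $\Hn$ and at least $2/3$ at the stated alternatives. By Hoeffding's inequality, rejecting at $7B/12$ or more successes has both error probabilities at most $e^{-B/72}$. The randomized one-sided binomial test of size $\alpha$ rejects at least as often.

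(ii) In the notation of the proof of Lemma~\ref{lem:lin},
\[
\|C_k-C\|_\infty\le d/k+\|H_k-C\|_\infty+\sum_j\|H_{kj}-\mathrm{id}\|_\infty .
\]
For a class of sets of VC dimension $p$, the expected uniform deviation of the empirical measure is at most a universal constant times $\sqrt{p/k}$ \citep[Theorem~8.3.23]{Ver}. Orthants have VC dimension $d$, so $\EE\|C_k-C\|_\infty\le K_0d/\sqrt k$ with $K_0$ universal. By Markov's inequality, $\II\{\|C_k-D_k\|_\infty>\varepsilon/2\}$ has both error probabilities at most $1/3$ once $k\ge(12K_0d/\varepsilon)^2$. Now apply (i).

For the converse, define $P_a$ as follows. With probability $1-a$, the vector is uniform on $(2,3)^d$. With probability $a$, one uniformly chosen coordinate is uniform on $(1,2)$ and the others are independent and uniform on $(0,1)$. For $x\in[0,1]$, each margin equals $a(d-1+x)/d$ at $1+x$, and the joint distribution function equals $ax$ at $(1+x,\ldots,1+x)$. Hence the copula of $P_a$ equals $dt-(d-1)a$ at $(t,\ldots,t)$, for $a(d-1)/d\le t\le a$.

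Take $a=1/2$ and $a'=1/2+\varepsilon/(d-1)$. The two copulas differ by $\varepsilon$ at $t=1/2$, while the Kullback--Leibler divergence of $P_{a'}$ from $P_a$ is at most $4\varepsilon^2/(d-1)^2$. Start with both samples drawn from $P_a$, and change the law of the smaller one to $P_{a'}$. Pinsker's inequality gives $1-\alpha'-\alpha\le\sqrt{2\min(n_1,n_2)}\,\varepsilon/(d-1)$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}

Under $\Hn$, each summand in (i) and (ii) has conditional mean zero given the rows outside the selected blocks. This proves sufficiency.

For necessity, we use two classical facts about a graded bialgebra over $\RR$ whose components are finite-dimensional and whose component of degree zero is $\RR$; see \citet{MM} or \citet[Section~3.8]{Cartier}.
\begin{enumerate}[label=(\alph*)]
\item If it is commutative, it is a polynomial algebra on homogeneous generators.
\item If it is cocommutative, it is generated as an algebra by its homogeneous primitive elements, that is, those $\omega$ whose coproduct is $\omega\otimes1+1\otimes\omega$.
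\end{enumerate}

Fix the number of columns, equal to $d$ in (i) and to $2d$ in (ii). Let $\A_n$ be the space of real functions on patterns with $n$ rows, with $\A_0=\RR$, and let $\A=\bigoplus_n\A_n$. Write $\sigma_I$ for the pattern of the rows $I$ of $\sigma$. Write $\sigma\oplus\sigma'$ for the pattern obtained by placing all rows of $\sigma'$ above those of $\sigma$ in every coordinate. Define a product and a coproduct on $\A$ by
\[
(fg)(\sigma)=\sum_If(\sigma_I)g(\sigma_{I^c}),\qquad(\mathsf cf)(\sigma,\sigma')=f(\sigma\oplus\sigma').
\]
The product is associative and commutative, and the coproduct is coassociative. Since
\[
(fg)(\sigma\oplus\sigma')=\sum_{I,J}f(\sigma_I\oplus\sigma'_J)\,g(\sigma_{I^c}\oplus\sigma'_{J^c}),
\]
we have $\mathsf c(fg)=\mathsf c(f)\mathsf c(g)$. Thus $\A$ is a graded bialgebra. Its graded dual $\A^*$ consists of the linear combinations of patterns, with product $\oplus$ and coproduct $\sigma\mapsto\sum_I\sigma_I\otimes\sigma_{I^c}$.

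For finite measures $\nu_1,\ldots,\nu_n$ with bounded supports and continuous margins, let $[\nu_1,\ldots,\nu_n]\in\A_n^*$ be the image of $\nu_1\otimes\cdots\otimes\nu_n$ under $\pi$. This expression is symmetric and multilinear. In particular, with $\nu_{\bm t}=\sum_it_i\nu_i$,
\begin{equation}\label{eq:pol}
n!\,[\nu_1,\ldots,\nu_n]\ \text{ is the coefficient of $t_1\cdots t_n$ in }\ [\nu_{\bm t},\ldots,\nu_{\bm t}].
\end{equation}
Every pattern equals $[\nu_1,\ldots,\nu_n]$ for uniform laws on suitable small cubes, which can be placed in any given open box.

\medskip\noindent\textit{Independent samples.}
Let $\phi$ be exact. Multiplication maps $\phi-\alpha\in\A_{n_1}\otimes\A_{n_2}$ to
\[
F(\sigma)=\sum_{|I|=n_1}\{\phi(\sigma_I,\sigma_{I^c})-\alpha\}.
\]
This function has mean zero for a sample of size $n_1+n_2$ from any law with continuous margins. By \eqref{eq:pol}, $F=0$.

By (a), $\A$ has a basis of monomials. The kernel of multiplication is therefore spanned by the elements $p_1\otimes p_2-p_1'\otimes p_2'$, where $p_j,p_j'$ are monomials of degree $n_j$ and $p_1p_2=p_1'p_2'$. Let $a$ be the greatest common divisor of $p_1$ and $p_1'$, and write $p_1=ab$ and $p_1'=ac$. Then $b$ and $c$ are coprime and have the same degree $k$, so $p_2=ce$ and $p_2'=be$ for a monomial $e$. Omitting $\pi$ from the notation, the value of $ab\otimes ce-ac\otimes be$ at the data is
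\[
\sum_{|I|=|J|=k}\{b(X_I)c(Y_J)-c(X_I)b(Y_J)\}\,a(X_{I^c})\,e(Y_{J^c}).
\]
This has the required form. It vanishes for $k\le1$, because there is then only one pattern.

\medskip\noindent\textit{Paired samples.}
Superscripts $X$ and $Y$ denote restriction of a pattern or a measure to its first and last $d$ columns. For a function $f$ of patterns with $d$ columns, put $f^X(\sigma)=f(\sigma^X)$ and $f^Y(\sigma)=f(\sigma^Y)$. Let $\I$ be the ideal of $\A$ generated by all differences $f^X-f^Y$. The sums in (ii) are precisely the elements of $\I$ of degree $n$. We must therefore show that, for an exact test, $\phi-\alpha$ vanishes on the annihilator $\I^\perp\subset\A^*$.

If $\mathsf cf=\sum f_1\otimes f_2$, then
\[
\mathsf c(f^X-f^Y)=\sum\big\{(f_1^X-f_1^Y)\otimes f_2^X+f_1^Y\otimes(f_2^X-f_2^Y)\big\}.
\]
Hence $\A/\I$ is a graded commutative bialgebra, and its dual $\I^\perp$ is a cocommutative sub-bialgebra of $\A^*$. By (b), $\I^\perp$ is generated under $\oplus$ by its homogeneous primitive elements.

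Call a measure $\nu$ on $\RR^{2d}$ \emph{balanced} if $\nu^X=\nu^Y$. Let $\mathcal N\subset\A^*$ be spanned by the empty pattern and all $[\nu_1,\ldots,\nu_k]$ with balanced $\nu_i$. A nonzero positive combination of balanced measures is a multiple of a law in $\Hn$. By \eqref{eq:pol}, $\phi-\alpha$ vanishes on $\mathcal N$. Moreover, $\mathcal N$ is closed under $\oplus$, because translation along the diagonal preserves balance. It remains to show that every homogeneous primitive $\omega\in\I^\perp$ belongs to $\mathcal N$.

Let $O_j=(j,j+1)^d$, and let a dagger denote exchange of the first and last $d$ columns. Represent a pattern $\sigma$ as $[\nu_1,\ldots,\nu_k]$, with probability measures $\nu_i$ on $O_1\times O_2$. We balance these measures in two ways.

First, $\nu_i+\nu_i^\dagger$ is balanced. Its two parts lie in $O_1\times O_2$ and $O_2\times O_1$, which are separated in every coordinate. If the rows $I$ are drawn from the first parts and the other rows from the second parts, the resulting pattern depends only on $\sigma_I$ and $\sigma_{I^c}$. Thus
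\[
\sum_I\Gamma_2(\sigma_I,\sigma_{I^c})\in\mathcal N
\]
for a fixed bilinear map $\Gamma_2$ with $\Gamma_2(\sigma,1)=\sigma$ and $\Gamma_2(1,\sigma)=\sigma^\dagger$. The left side is a linear function of the coproduct of $\sigma$. By linearity,
\begin{equation}\label{eq:sym}
\omega+\omega^\dagger\in\mathcal N\qquad\text{for every primitive }\omega\in\A^* .
\end{equation}

Second, let $\upsilon$ be the uniform law on $O_3$. The measure $\nu_i+\nu_i^Y\otimes\upsilon+\upsilon\otimes\nu_i^X$ is balanced, since both restrictions equal $\nu_i^X+\nu_i^Y+\upsilon$. Its three parts lie in $O_1\times O_2$, $O_2\times O_3$ and $O_3\times O_1$, which are again separated in every coordinate. Expanding over ordered partitions $(I,J,L)$ of the rows gives
\[
\sum_{I,J,L}\Gamma_3(\sigma_I,\sigma_J^Y,\sigma_L^X)\in\mathcal N
\]
for a fixed trilinear map $\Gamma_3$ with $\Gamma_3(\sigma,1,1)=\sigma$. The iterated coproduct of a primitive $\omega$ is $\omega\otimes1\otimes1+1\otimes\omega\otimes1+1\otimes1\otimes\omega$. Hence
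\begin{equation}\label{eq:cyc}
\omega+\Gamma_3(1,\omega^Y,1)+\Gamma_3(1,1,\omega^X)\in\mathcal N\qquad\text{for every primitive }\omega\in\A^* .
\end{equation}

Now let $\omega\in\I^\perp$ be primitive. It annihilates every $f^X-f^Y$, so $\omega^X=\omega^Y$. Then $\omega-\omega^\dagger$ is primitive and both of its restrictions vanish. By \eqref{eq:cyc}, $\omega-\omega^\dagger\in\mathcal N$. Adding \eqref{eq:sym} gives $\omega\in\mathcal N$. \qed

\end{document}
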